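\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{charter}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Aut}{\mathbb{A}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\bd}{\mathsf{bd}}
\newcommand{\fun}{\mathsf{f}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Short Proof That $\epsilon$-Acceptance Is\\
Acceptance Plus Bisimulation Distance\\
for Deadlock-Free Safety Tree Automata}}
\author{Claude}
\date{Autonomous unpublished manuscript}

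\begin{document}

\maketitle

\begin{abstract}
The $\epsilon$-acceptance game of Moyasari, Beohar, Grellois and Kupke lets a tree automaton accept a faulty tree, provided that the faults fit within a budget.
These authors proved that, for a deadlock-free nondeterministic automaton whose infinite runs are all accepting, a binary tree is $\eps$-accepted exactly when some accepted tree lies within bisimulation distance $\eps$ of it.
We give a simpler proof of their theorem. Like the original, it allows the defects of two siblings to be combined by any monotone function.
In one direction, Verifier wins by announcing the same distance function in every round. In the other, the transitions she plays already spell out the required tree.
The proof starts from the definitions and needs neither a game for bisimulation distance nor any cutting and grafting of trees.

\vspace{1.5em}
\noindent\textbf{2012 ACM Subject Classification:} Theory of computation $\to$ Automata over infinite objects
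\end{abstract}

\section{Introduction}

In automata-based verification, the behaviour of a program is a tree $\T$ and its specification is an automaton $\Aut$. Whether $\T$ meets the specification is decided by a game in which Verifier proposes transitions of $\Aut$ and Falsifier chooses where to test them. The outcome is a single bit, which does not tell a nearly correct tree from a badly wrong one.

Moyasari, Beohar, Grellois and Kupke~\cite{MBGK} refine this outcome by giving Verifier a budget $\eps\in[0,1]$. At an inner node she distributes it between the children, under a constraint given by a monotone function $\fun$. The same function determines a bisimulation distance between trees. Their main result~\cite[Theorem~4.1]{MBGK} concerns nondeterministic automata on binary trees in which every state has a transition (\emph{deadlock freedom}) and every infinite run is accepting (\emph{safety}). For such automata,
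\[
\T \text{ is accepted with budget } \eps
\]
if and only if
\[
\text{some tree } \T' \text{ accepted by } \Aut \text{ is within bisimulation distance } \eps \text{ of } \T.
\]

In this paper, we prove this theorem in full by a shorter argument (Theorem~\ref{thm:main}). It rests on two observations.

The first is that \emph{a winning strategy never runs out of transitions}. Falsifier may continue from any state and any node, even after a mismatch of labels or at a leaf of $\T$, and Verifier must answer. We can therefore keep questioning her and take her answers as the labels of $\T'$. A single recursion builds the whole tree, without ever testing whether a mismatch has occurred or whether the budget has reached $1$.

The second is that \emph{budgets and distances obey the same local inequality}. Suppose that a transition carries the label that $\T'$ has at a node $u$. Then comparing this transition with $\T$ at $u$ is the same computation as comparing $\T'$ with $\T$ at $u$ (Lemma~\ref{lem:local}). Read in one direction, this turns the bisimulation distance into a function that Verifier can play forever. Read in the other, it turns her budgets into a bound on the bisimulation distance.

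\paragraph*{Related Works}

\textbf{The Original Proof.} The theorem and the quantitative framework are those of~\cite{MBGK}, which contains the only earlier proof we know of. That proof goes through a third game, shown to characterise bisimulation distance (Proposition~3.6 and Theorem~3.7 there). To obtain $\eps$-acceptance, it composes the strategies of two games round by round, after normalising the moves (Remark~2.11) and treating budget $1$ separately (Lemma~4.2). For the converse, it unfolds a strategy while the labels match (Proposition~4.4) and cuts the result at the first positions of budget $1$. It then builds an accepted tree for each state by a second recursion (Lemma~4.3), grafts these trees at the cuts (Proposition~2.5), and checks the outcome region by region (Claim~4.5).

We keep from~\cite{MBGK} the plan of unfolding a strategy along $\T$, and the device of giving distance $1$ to irrelevant pairs. Our contribution is to remove the third game, the normalisation, the special treatment of budget $1$, the second recursion and the grafting. No result of~\cite{MBGK} is used.

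\smallskip
\noindent
\textbf{Nonemptiness Games.} Reading an accepted structure off a winning strategy is a classical approach to the nonemptiness problem for tree automata; see~\cite{Thomas}, and~\cite[Section~6]{KV} for coalgebra automata. We apply this idea directly to the $\epsilon$-acceptance game.

\smallskip
\noindent
\textbf{Fixpoint Games.} Games for behavioural metrics and for fixpoints in lattices are studied in~\cite{KM} and~\cite{BKMP}, respectively. Winning such a game by replaying one post-fixpoint is a standard technique, which also appears in the proof of~\cite[Theorem~3.7]{MBGK}. Bounding an extremal fixpoint by exhibiting one solution of the corresponding inequality is the Knaster--Tarski principle~\cite{Tarski}.

\paragraph*{Organization}
Section~\ref{sec:prelim} fixes notation for trees and ordinary acceptance, and Section~\ref{sec:quant} does so for their quantitative counterparts. Section~\ref{sec:main} contains the proof. Section~\ref{sec:deadlock}, on which the proof does not depend, illustrates the construction and explains the role of deadlock freedom.

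\section{Preliminaries}
\label{sec:prelim}

The definitions in this section and the next are those of~\cite{MBGK}. We write the two consecutive choices that Verifier makes in a round as one move.

\subsection{Labelled Binary Trees}

Fix an alphabet $\Sigma=\Sigma_0\uplus\Sigma_2$. For a set $X$, put $FX=\Sigma_0\uplus(\Sigma_2\times X\times X)$. The \emph{label} of an element $\sigma$ or $(\sigma,x_0,x_1)$ of $FX$ is $\sigma$.

\begin{definition}
A \emph{tree} $\T=(\U,\ell)$ is a prefix-closed set $\U\subseteq\{0,1\}^*$, containing the empty word $\rt$, with a map $\ell\colon\U\to\Sigma$. We require that both children $w.0,w.1$ of $w\in\U$ lie in $\U$ if $\ell(w)\in\Sigma_2$, and that neither does if $\ell(w)\in\Sigma_0$. The \emph{successor function} $\gamma\colon\U\to F\U$ sends $w$ to $(\ell(w),w.0,w.1)$ in the first case and to $\ell(w)$ in the second.
\end{definition}

The data of a second tree $\T'$ are written $\U'$, $\ell'$ and $\gamma'$.

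\subsection{Automata Acceptance Game}

\begin{definition}
The \emph{lifting} $\bar R\subseteq FX\times FY$ of a relation $R\subseteq X\times Y$ consists of the pairs $(\sigma,\sigma)$ with $\sigma\in\Sigma_0$, and the pairs $\bigl((\sigma,x_0,x_1),(\sigma,y_0,y_1)\bigr)$ with $\sigma\in\Sigma_2$ and $(x_0,y_0),(x_1,y_1)\in R$.
\end{definition}

\begin{definition}
A \emph{(safety) tree automaton} $\Aut=(A,a_0,\Delta)$ has a finite set $A$ of states, an initial state $a_0$, and a set $\Delta(a)\subseteq FA$ of transitions for each $a\in A$. It is \emph{deadlock free} if no $\Delta(a)$ is empty.

Table~\ref{tab:accept} describes a round of the \emph{acceptance game} of $\Aut$ on $\T$, played by Verifier ($\exists$) and Falsifier ($\forall$). A player with no admissible move loses, and Verifier wins all infinite plays. A position is \emph{winning} if she has a winning strategy from it. The tree $\T$ is \emph{accepted} if $(a_0,\rt)$ is winning.
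\end{definition}

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Position} & \textbf{Player} & \textbf{Admissible moves}\\ \hline
$(a,w)\in A\times\U$ & $\exists$ & $(\delta,R)$ with $\delta\in\Delta(a)$, $R\subseteq A\times\U$, $(\delta,\gamma(w))\in\bar R$\\ \hline
$(\delta,R)$ & $\forall$ & $(b,v)\in R$\\ \hline
\end{tabular}
\caption{A round of the acceptance game~\cite{KV,MBGK}.}
\label{tab:accept}
\end{table}

\begin{remark}
\label{rem:games}
Verifier wins a play precisely when she never gets stuck. This has two immediate consequences, which are all we need to know about games.
\begin{enumerate}
\item[(W)] At a winning position of hers, she has a \emph{winning move}: an admissible move all of whose replies are winning positions. Indeed, she can take the first move of a winning strategy, since the rest of that strategy wins after any reply.
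\item[(S)] Call a set $S$ of her positions \emph{safe} if at each of them she has an admissible move all of whose replies lie in $S$. Every position in a safe set is winning, since by playing these moves she never gets stuck.
\end{enumerate}
\end{remark}

\section{Bisimulation Distance and \texorpdfstring{$\epsilon$}{epsilon}-acceptance}
\label{sec:quant}

\subsection{Distance Lifting}

Fix a monotone function $\fun\colon[0,1]\times[0,1]\to[0,1]$. Nothing else is assumed of it: it may be discontinuous, and $\fun(0,0)$ need not be $0$.

\begin{definition}
The \emph{lifting} of $d\colon X\times Y\to[0,1]$ is the function $\bar d\colon FX\times FY\to[0,1]$ given by
\[
\bar d(\alpha,\beta)=
\begin{cases}
1 & \text{if $\alpha$ and $\beta$ have different labels,}\\
0 & \text{if } \alpha=\beta\in\Sigma_0,\\
\fun\bigl(d(x_0,y_0),d(x_1,y_1)\bigr) & \text{if } \alpha=(\sigma,x_0,x_1) \text{ and } \beta=(\sigma,y_0,y_1).
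\end{cases}
\]
\end{definition}

\begin{definition}
Given trees $\T'$ and $\T$, a \emph{bisimulation distance function} is a map $D\colon\U'\times\U\to[0,1]$ such that
\begin{equation}
\label{eq:bdf}
\bar D(\gamma'(u),\gamma(w))\le D(u,w)\qquad\text{for all } u\in\U',\ w\in\U.
\end{equation}
The \emph{bisimulation distance} $\bd$ is the pointwise least such map, and $\bd(\T',\T)$ stands for $\bd(\rt,\rt)$.
\end{definition}

The least map exists. The constant $1$ satisfies~\eqref{eq:bdf}, and if $m$ is the pointwise infimum of all solutions $D$, then monotonicity of $\fun$ gives $\bar m(\gamma'(u),\gamma(w))\le\bar D(\gamma'(u),\gamma(w))\le D(u,w)$ for each of them, so $m$ is a solution too. In~\cite{MBGK}, where $[0,1]$ is ordered by $\ge$, this same map is called the greatest post-fixpoint.

\subsection{The \texorpdfstring{$\epsilon$}{epsilon}-acceptance Game}

\begin{definition}
Table~\ref{tab:eaccept} describes a round of the \emph{$\epsilon$-acceptance game} of $\Aut$ on $\T$, with $d$ ranging over the functions $A\times\U\to[0,1]$. Again a player with no admissible move loses, and Verifier wins all infinite plays. The tree $\T$ is \emph{$\eps$-accepted} if $(a_0,\rt,\eps)$ is winning.
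\end{definition}

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Position} & \textbf{Player} & \textbf{Admissible moves}\\ \hline
$(a,w,\eps)\in A\times\U\times[0,1]$ & $\exists$ & $(\delta,d)$ with $\delta\in\Delta(a)$, $\bar d(\delta,\gamma(w))\le\eps$\\ \hline
$(\delta,d)$ & $\forall$ & $(b,v,\eps')\in A\times\U\times[0,1]$ with $d(b,v)\le\eps'$\\ \hline
\end{tabular}
\caption{A round of the $\epsilon$-acceptance game~\cite{MBGK}.}
\label{tab:eaccept}
\end{table}

Since the winning condition is unchanged, Remark~\ref{rem:games} applies to this game as well.

\section{Budgets Are Bisimulation Distances}
\label{sec:main}

\begin{theorem}[{\cite[Theorem~4.1]{MBGK}}]
\label{thm:main}
Let $\fun$ be monotone, let $\Aut=(A,a_0,\Delta)$ be a deadlock-free safety tree automaton, let $\T$ be a tree, and let $\eps_0\in[0,1]$. The following are equivalent:
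\begin{enumerate}
\item $\Aut$ $\eps_0$-accepts $\T$.
\item $\Aut$ accepts some tree $\T'$ with $\bd(\T',\T)\le\eps_0$.
\end{enumerate}
\end{theorem}

Both implications use the following identity, which says that a lifted distance depends only on two labels and two numbers.

\begin{lemma}
\label{lem:local}
Let $\T,\T'$ be trees, let $u\in\U\cap\U'$, and let $\delta\in FA$ have label $\ell'(u)$. Let $d\colon A\times\U\to[0,1]$ and $D\colon\U'\times\U\to[0,1]$. If $\delta$ has the form $(\ell(u),b_0,b_1)$, assume that $d(b_i,u.i)=D(u.i,u.i)$ for $i=0,1$. Then
\[
\bar d(\delta,\gamma(u))=\bar D(\gamma'(u),\gamma(u)).
\]
\end{lemma}

\begin{proof}
Both sides are $1$ if $\ell'(u)\ne\ell(u)$, and both are $0$ if $\ell'(u)=\ell(u)\in\Sigma_0$. In the remaining case they are $\fun$ applied to the same two numbers.
\end{proof}

For the first implication, Verifier plays the same function $d$ throughout the game.

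\begin{proof}[Proof of Theorem~\ref{thm:main} ($2\implies1$)]
Let $W\subseteq A\times\U'$ be the set of winning positions $(a,u)$ of the acceptance game on $\T'$. Define $d\colon A\times\U\to[0,1]$ by
\[
d(a,w)=
\begin{cases}
\bd(w,w) & \text{if } (a,w)\in W,\\
1 & \text{otherwise.}
\end{cases}
\]
By hypothesis, the set $S=\{(a,w,\eps)\mid d(a,w)\le\eps\}$ contains $(a_0,\rt,\eps_0)$, so by~(S) it suffices to show that $S$ is safe. Every reply to a move $(\delta,d)$ lies in $S$ by the rules of the game. Given $(a,w,\eps)\in S$, we thus only have to find $\delta\in\Delta(a)$ with $\bar d(\delta,\gamma(w))\le\eps$.

If $(a,w)\notin W$, then $\eps=1$ and any element of the nonempty set $\Delta(a)$ will do. If $(a,w)\in W$, use~(W) to take a winning move $(\delta,R)$ there, so that $(\delta,\gamma'(w))\in\bar R$ and $R\subseteq W$. Then $\delta$ has label $\ell'(w)$. Moreover, if $\delta=(\ell(w),b_0,b_1)$, then $(b_i,w.i)\in W$ and hence $d(b_i,w.i)=\bd(w.i,w.i)$ for $i=0,1$. Lemma~\ref{lem:local} and~\eqref{eq:bdf} give
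\[
\bar d(\delta,\gamma(w))=\overline{\bd}(\gamma'(w),\gamma(w))\le\bd(w,w)=d(a,w)\le\eps.\qedhere
\]
\end{proof}

For the converse, we record Verifier's transitions. To obtain the label of $\T'$ at an address $u$, Falsifier asks her about the node $u$ of $\T$, or about the root if $\T$ has no such node.

\begin{proof}[Proof of Theorem~\ref{thm:main} ($1\implies2$)]
For $u\in\{0,1\}^*$, put $\hat u=u$ if $u\in\U$, and $\hat u=\rt$ otherwise. We generate $\T'$ from the root downwards, giving each node $u$ a state $\rho(u)$ and a budget $e(u)$ such that
\[
(\rho(u),\hat u,e(u))\ \text{ is winning in the $\epsilon$-acceptance game on } \T.
\]
Start with $\rho(\rt)=a_0$ and $e(\rt)=\eps_0$. Once $u$ has been generated, use~(W) to choose a winning move $(\delta_u,d_u)$ at this position, and let $\ell'(u)$ be the label of $\delta_u$. If $\delta_u\in\Sigma_0$, then $u$ is a leaf. If $\delta_u=(\sigma,b_0,b_1)$, generate both children of $u$, with
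\[
\rho(u.i)=b_i,\qquad e(u.i)=d_u\bigl(b_i,\widehat{u.i}\bigr)\qquad(i=0,1).
\]
Their positions are admissible replies to $(\delta_u,d_u)$, so they are winning. This defines a tree $\T'$.

\smallskip
\emph{$\T'$ is accepted.} Let $R=\{(\rho(u),u)\mid u\in\U'\}$. By construction, $\delta_u\in\Delta(\rho(u))$ and $(\delta_u,\gamma'(u))\in\bar R$. In the acceptance game on $\T'$, the move $(\delta_u,R)$ is therefore admissible at $(\rho(u),u)$, and its replies lie in $R$. So $R$ is safe, and $(a_0,\rt)\in R$ is winning by~(S).

\smallskip
\emph{$\T'$ is close to $\T$.} Define $D\colon\U'\times\U\to[0,1]$ by $D(u,w)=e(u)$ if $u=w$, and $D(u,w)=1$ otherwise. Inequality~\eqref{eq:bdf} is trivial when $u\ne w$. For $u\in\U\cap\U'$, if $\delta_u=(\ell(u),b_0,b_1)$, then $u.i\in\U\cap\U'$ and hence $d_u(b_i,u.i)=e(u.i)=D(u.i,u.i)$ for $i=0,1$. Lemma~\ref{lem:local} and the admissibility of $(\delta_u,d_u)$ at $(\rho(u),u,e(u))$ give
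\[
\bar D(\gamma'(u),\gamma(u))=\overline{d_u}(\delta_u,\gamma(u))\le e(u)=D(u,u).
\]
Thus $D$ satisfies~\eqref{eq:bdf}, and $\bd(\T',\T)\le D(\rt,\rt)=\eps_0$.
\end{proof}

\section{Relating Defect and Deadlock}
\label{sec:deadlock}

The proof of $1\implies2$ produces an accepted tree without appealing to deadlock freedom. We explain this by an example and a proposition.

\subparagraph{Growing past a leaf}
Take the automaton used in~\cite[Section~5]{MBGK} to measure termination, with one state and $\Delta(a_0)=\{(\sigma,a_0,a_0)\}$, and let $\T$ be a single leaf. The labels differ, so the only winning budget at $(a_0,\rt)$ is $1$. The play does not end at this leaf: Falsifier returns to $(a_0,\rt,1)$ in every round, and Verifier answers with $(\sigma,a_0,a_0)$ each time. Our recursion records these answers and produces the full binary tree labelled by $\sigma$.

\subparagraph{Automata with a deadlock}
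Falsifier's freedom also means that statement~1 of Theorem~\ref{thm:main} already implies deadlock freedom. As a result, the hypothesis cannot be dropped from $2\implies1$.

\begin{proposition}
Let $\Aut$ be a safety tree automaton with $\Delta(b)=\emptyset$ for some state $b$, reachable or not. Then no tree is $\eps$-accepted, for any $\eps$. If moreover $\Aut$ accepts some tree, then $2\implies1$ fails for $\eps_0=1$ and every $\T$.
\end{proposition}

\begin{proof}
Falsifier can answer any move with $(b,\rt,1)$, where Verifier is stuck. On the other hand, every accepted tree $\T'$ satisfies $\bd(\T',\T)\le1$.
\end{proof}

\section{Conclusion}

For deadlock-free safety automata on binary trees, we derived the characterisation of $\epsilon$-acceptance from one recursion and one local identity. When a winning strategy is unfolded, its labels form the nearby tree, its states form a run on that tree, and its budgets form a bisimulation distance function. Conversely, the bisimulation distance to an accepted tree gives Verifier a function that she can play in every round. Monotonicity of $\fun$ served only to show that $\bd$ exists, and finiteness of $A$ was not used.

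\subparagraph{Future work}
The extension to general coalgebras proposed in~\cite{MBGK} is not addressed here. Our argument uses the fact that two elements with the same label can be matched in only one way. For other functors, a coupling-based lifting is an infimum over many matchings, and one would have to deal with the possibility that it is not attained.

\end{document}
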